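# Logarithmic Label Complexity for Almost Every Boosted Ensemble on Every Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner tries to infer the labels of a large pool by asking for only a few. For boosted classifiers, and already for a conjunction of two stumps, this can require labeling nearly every point. Known logarithmic bounds therefore make assumptions about the data. We show that such assumptions can be dropped once a small volume of targets is set aside.

Consider an ensemble with $D$ parameters, built from stumps, trees, halfspaces, or ReLU units with bounded inputs. On every pool of $n$ points, our algorithm recovers all labels with $O(\delta^{-2(D+1)^2}\log n)$ queries, for all but a $\delta$ fraction of the parameters. The factor $\log n$ is optimal, and a power of $1/\delta$ that grows with $D$ is necessary. It follows that one learner has exponentially decaying error for almost every such ensemble, under every data distribution. We also prove polylogarithmic bounds on arbitrary pools for sparse ActBoost with stumps and for deep ReLU networks with bounded inputs.

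## 1 Introduction

Labels are often much more expensive than unlabeled examples. The hope of active learning is that $O(\log n)$ well-chosen labels can replace all $n$. [Trapeznikov et al., 2011] pursued this hope for boosting. Their algorithm, ActBoost, asks for the label that best bisects the volume of the version space. Their logarithmic bound for sparse ensembles assumes a margin, together with connectedness, coherence and regularity conditions on the pool. Some restriction is unavoidable, since two stumps can single out any one of $n$ points on a line.

We show that the restriction can be moved from the pool to the target. Whatever the pool, all targets outside a set of small volume can be learned exactly with $O(\log n)$ labels (Theorem 2). Whatever the distribution, the targets without an exponential learning rate form a null set (Theorem 3). This covers boosted stumps, decision trees, boosted trees, votes of halfspaces, threshold networks of any depth and, on bounded inputs, two-layer ReLU networks.

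The difficulty is that a label does not reveal the outputs of the weak learners. The version space is not convex, and it can contain many labelings although no query splits it evenly. Our algorithm keeps a convex set of parameters and queries only *probes*, the points whose label depends on a single hyperplane within that set. We prove that probes carry nearly all the information in the pool. A small shift of the parameters turns any other relevant point into a probe, and a bounded monotone potential limits how often such shifts can reveal anything new.

Earlier work gives exponential savings under conditions on the class or on the data. Savings for all targets and all distributions require a finite star number in the minimax setting [Hanneke & Yang, 2015]. For universal rates they require the absence of an infinite star tree [Hanneke et al., 2024]. Conjunctions of two stumps satisfy neither condition. For such ensembles under arbitrary distributions, the best previous guarantee we know is $o(1/\epsilon)$ labels for error $\epsilon$. This is so both for a fixed target [Balcan et al., 2010] and for a target drawn from a prior [Yang et al., 2011].

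With assumptions on the data, polylogarithmic bounds are known for neighborly query sets [Nowak, 2009] and smooth problems [Friedman, 2009]. They are also known for decision trees under the uniform distribution [Balcan et al., 2010], and for restricted trees on grid-like pools [Soltani Moakhar et al., 2026].

More is known for a single halfspace; see [Freund et al., 1997, Black et al., 2025, Sharma, 2026]. Its version space is convex, and that case of our theorem needs only the bisection subroutine in Lemma 3. The subroutine rests on classical floating-body geometry [Bárány & Larman, 1988], and we claim no novelty for it. Our contribution is the passage to ensembles.

We borrow several other ideas. Randomizing the target while keeping the pool adversarial is a form of smoothed analysis [Spielman & Teng, 2004]. Our potential uses a variant of the regions of [Macbeath, 1952]. The division of the budget among models follows [Balcan et al., 2010], and the comparison with the greedy rule adapts [Dasgupta, 2004].

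Section 2 defines the algorithm, Section 3 states the results, and Section 4 discusses their limits. Proofs follow the references.

## 2 Active Ensemble Learning

The pool $\mathcal X=(x_1,x_2,\dots)$ is finite or countable. The target parameter $w$ lies in an open unit cube $\Omega\subset\mathbb R^D$.

An *ensemble* assigns to each point $x$ a function $g_x:\{\pm1\}^p\to\{\pm1\}$ and $p$ affine functions $\ell_{i,x}:\mathbb R^D\to\mathbb R$. These affine functions are the *tests* of $x$, and their coefficients are bounded uniformly in $x$. With $\operatorname{sgn}0=+1$, the label of $x$ is

$$f_w(x)=g_x\big(\operatorname{sgn}\ell_{1,x}(w),\dots,\operatorname{sgn}\ell_{p,x}(w)\big).$$

A query returns $f_w(x)$ for one pool point. For now the learner knows the ensemble. Section 3.2 removes this assumption.

**Threshold Ensembles:** Here $w=(w_1,\dots,w_p)$ with $w_i\in\mathbb R^d$, and $\ell_{i,x}$ depends only on $w_i$. A stump $\operatorname{sgn}(x^{(j)}-w_i)$ has $d=1$, and a halfspace is $\operatorname{sgn}(w_i\cdot(x,1))$. The rule $g_x$ is arbitrary. It can encode voting weights, tree structure, leaf values, or the upper layers of a threshold network.

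We scale each test so that its largest linear coefficient has absolute value 1. A test with constant sign on $\Omega$ is absorbed into $g_x$ and replaced by a normalized test that $g_x$ ignores. No bound on the inputs is then needed.

**ReLU Ensembles:** Here the inputs are bounded, $z_j=w_j\cdot(x,1)$, and

$$f_w(x)=\operatorname{sgn}\Big(w_0+\sum_{j}q_j\max(0,z_j)\Big).$$

By rescaling $w_j$ we may take $q_j=\pm1$. For $S\subset\{j:q_j=1\}$ and $T\subset\{j:q_j=-1\}$, define the test

$$\ell_{S,T}=w_0+\sum_{j\in S}z_j-\sum_{j\in T}z_j .$$

Then $f_w(x)=\max_S\min_T\operatorname{sgn}\ell_{S,T}$. These tests share parameters.

**Probes:** A *body* is a nonempty bounded open convex set. Its *core* $K^{[t]}$ is $K$ scaled by $1-t$ about its centroid.

A test is *fixed* on $K$ if its sign is constant on $K$. Substituting the fixed signs into $g_x$ leaves a function $g_x^K$. The tests on which $g_x^K$ depends are *live*. A point with exactly one live test is a *probe* on $K$. If $w\in K$, the label of a probe reveals the side of that test's hyperplane on which $w$ lies.

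**Bisection:** Let $\eta(t)=\frac12\big(\frac t{D+1}\big)^D$. The procedure BISECT takes a body, a finite list of hyperplanes and a number $t$. It runs while some hyperplane leaves at least an $\eta(t)$ fraction of the current body on each side. In each step it picks the most balanced hyperplane, learns the side containing $w$, and discards the other side.

**Elimination:** Given two candidate labelings, query the first pool point where they differ and drop the wrong one. If they never differ, drop either. Repeat until one candidate remains. This costs at most one query per candidate. If some candidate is correct on the first $n$ points, so is the survivor.

**The Algorithm:** For rounds $k=0,1,\dots$, set

$$t_k=\frac{2^{-k}\delta}{12D},\qquad r_k=t_k^{-(D+1)},\qquad \rho_k=t_k^{2D+3},\qquad \kappa_k=\frac{t_k\rho_{k+1}}{2(D+1)}. \tag{1}$$

Let $Y_k$ consist of the first $\lceil e^{r_k}\rceil$ pool points (all of them, if there are fewer) and a $\kappa_k$-net of the pool. The net contains, for each $x\in\mathcal X$, a point $x'$ with $g_{x'}=g_x$ and $|\ell_{i,x'}-\ell_{i,x}|<\kappa_k$ on $\Omega$ for all $i$. We obtain it by rounding coefficients and keeping the first point of each class. Its size is polynomial in $1/\kappa_k$, so $\ln|Y_k|=O(r_k)$.

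**Algorithm 1** Probe-and-Shrink

```
INPUT: δ {failure volume}, k* {last round}
cut Ω into equal open cubes on which every test varies by less than ρ_0/2
for each cube K do
  for k = 0 to k* do
    K ← BISECT(K, hyperplanes of the probes on K in Y_k, t_k)
                             {cut off at the query bound of Lemma 3}
    K ← K scaled by (1 − t_k)^3 about its centroid
  end for
  add the centroid of K to the list of candidates
end for
OUTPUT: the candidate that survives elimination
```

Given a budget $m$, we use the largest $k^*$ whose worst-case cost is at most $m$. If there is none, we output the center of $\Omega$. On a pool of size $n$ we can stop once $e^{r_k}\ge n$. For fixed $p$ and $D$, the number of arithmetic operations is then polynomial in $n$ and $1/\delta$.

### 2.1 Probe-and-Shrink vs. ActBoost

Suppose $x$ is positive exactly when $x^{(1)}\ge w_1$ and $x^{(2)}\ge w_2$. Each point splits the parameter square into a quadrant and its complement. Negative answers carve out a staircase. The staircase can be so thin that each remaining quadrant covers only a tiny part of it, although together they cover most of it. ActBoost keeps this whole version space and must then search it piece by piece.

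Probe-and-Shrink never cuts a corner out of its body. Instead it gives up a little volume in each round. We must show that it still determines the labels of the points it declines to query.

## 3 Theory

All proofs are in the supplementary section. We begin with the limits on any such result. In parts (a) and (b), the target is uniform on $\Omega$ and the learner must recover every label with probability $1-\delta$.

**Theorem 1.**

*(a) For one stump, some pool of $n$ points requires $\log_2((1-\delta)(n+1))$ queries.*

*(b) For $D=pd\ge2$ and small $\delta$, some finite pool and threshold ensemble with $g_x=\mathrm{AND}$ require $c_D\,\delta^{-(D-1)/2}$ queries.*

*(c) There is a distribution on the plane with the following property. For every learner, some conjunction of two stumps forces error at least $m^{-2}$ for infinitely many budgets $m$, almost surely.*

Part (c) embeds the tree construction of [Balcan et al., 2010]. It shows that an exceptional set of targets is unavoidable even for a fixed distribution.

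### 3.1 Label Complexity

Call $b\in\{\pm1\}^p$ *$\rho$-plausible* for $x$ at $w$ if $b_j\ell_{j,x}(w)>-\rho$ for all $j$. Thus tests within $\rho$ of zero may take either sign.

Test $i$ of $x$ is *$\rho$-relevant* at $w$ if two plausible vectors differing only in coordinate $i$ have different values of $g_x$. It is *$\rho$-decisive* if, in addition, $b_i$ alone determines $g_x(b)$ among plausible vectors.

**Isolation Condition:** There is a finite set $\mathcal V\subset\mathbb R^D$ such that the following holds for all $x$, all $w\in\mathbb R^D$ and all $\rho>0$. If a test $\ell$ of $x$ is $\rho$-relevant at $w$, then some $v\in\mathcal V$ satisfies $\nabla\ell\cdot v=0$ and makes $\ell$ $\rho$-decisive at $w+sv$ for every $s\ge\rho$.

For our two families, this condition places no restriction on the pool.

**Lemma 1.** *Threshold ensembles and ReLU ensembles satisfy the isolation condition.*

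We assume the condition from now on. Constants $C,c>0$ may depend on $D$, $p$, $\mathcal V$ and the coefficient bound. For threshold ensembles they depend only on $p$ and $d$.

The next two lemmas describe bisection.

**Lemma 2.** *If $K$ is a body and $z\in K^{[t]}$, then*

$$z+\tfrac{t}{D+1}(K-K)\subset K. \tag{2}$$

*Every halfspace containing $z$ contains at least an $\eta(t)$ fraction of $K$. Also, $\operatorname{Vol}(K^{[t]})\ge(1-Dt)\operatorname{Vol}(K)$.*

**Lemma 3.** *Let $w$ be uniform on a body and let $t\le1/(4D)$. With probability at least $1-t$, BISECT on $N$ hyperplanes stops within $C(\ln(N+1)+t^{-(D+1)})$ queries. When it stops at a body $P$, none of the hyperplanes meets $P^{[t]}$.*

The following lemma is the main step. It says that determining the decisive tests usually determines all the relevant ones. Its exceptional set is the same for every body, so it applies to bodies chosen adaptively.

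**Lemma 4.** *Let $Y\subset\mathcal X$ be finite, $\rho>0$, $0<t<1$ and $\Lambda\ge1$. There is a set $B\subset\Omega$ with $\operatorname{Vol}(B)\le C\rho\Lambda t^{-D}$ that has the following property.*

*Let $P\subset\Omega$ be a body of volume at least $e^{-\Lambda}$, and let $a\in P^{[1/2]}\setminus B$. If every test of $Y$ that is $\rho$-decisive at $a$ is fixed on $P$, then every test of $Y$ that is $\rho$-relevant at $a$ is fixed on $P^{[t]}$.*

A single use of Lemma 4 would require guessing $w$ to precision about $1/\log n$, at a cost of $(\log n)^D$ guesses. We avoid this by letting each round prepare the next. Call $K$ *$\rho$-thin* if every live test of every pool point satisfies $|\ell|<\rho/2$ throughout $K$. A thin body may be long in directions that the labels cannot resolve.

**Lemma 5.** *Suppose round $k$ starts from a $\rho_k$-thin body, and BISECT stops at $P_0$ without being cut off. Put $P_{j+1}=P_j^{[t_k]}$, so that the round outputs $P_3$. Let $B$ be the set of Lemma 4 for $Y_k,\rho_k,t_k$ and $\Lambda$.*

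*If $\operatorname{Vol}(P_1)\ge e^{-\Lambda}$ and $P_1^{[1/2]}\not\subset B$, then every point of $Y_k$ has constant label on $P_3$, and $P_3$ is $\rho_{k+1}$-thin.*

We can now state the main theorem.

**Theorem 2.** *For every ensemble satisfying the isolation condition, every pool and every $\delta\in(0,1)$, there is a set $G\subset\Omega$ of volume at least $1-\delta$ with the following property. For all $w\in G$ and $n\ge2$, Probe-and-Shrink labels the first $n$ pool points correctly whenever its budget satisfies*

$$m\ \ge\ C\,\delta^{-2(D+1)^2}\ln n .$$

Here we run the algorithm with $\min(\delta,\delta_0)$ for a small constant $\delta_0$. For a prior with density at most $\phi$, replace $\delta$ by $\delta/\phi$. In particular, the theorem applies to any target after a small uniform perturbation that is independent of the pool.

### 3.2 Error Convergence

Now let the pool be an infinite i.i.d. sample from a distribution $\mu$, which the learner may inspect freely. Ensembles are defined on the whole input space and are measurable in $x$. Let $\operatorname{err}_m$ be the $\mu$-probability that the output at budget $m$ differs from the target.

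**Theorem 3.** *For every countable family of ensembles satisfying the isolation condition, there is one learner with the following property. For every $\mu$, every ensemble in the family, and Lebesgue-almost every parameter $w$,*

$$\limsup_{m\to\infty}\frac{\ln\operatorname{err}_m}{m}<0\qquad\text{almost surely.}$$

A countable family can contain every number of weak learners, every choice of features, every Boolean combining rule and every unit cube of the integer grid. It can also contain ReLU ensembles for every integer bound on the inputs. So the learner need not know the size or structure of the target. For a vote of stumps or halfspaces, one null set serves for all voting weights at once.

### 3.3 A Guarantee for ActBoost

The sparse version of ActBoost [Trapeznikov et al., 2011, Eq. (10)] starts from the weight vectors supported on $p$ of $N$ weak learners. These form a union of simplices, each carrying Lebesgue measure. It repeatedly queries the point that splits the remaining volume most evenly.

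**Theorem 4.** *Take any pool of $n\ge2$ points and any dictionary of $N\ge p$ stumps on $F$ features. Draw the target uniformly from the $p$-sparse weight vectors. After*

$$C\,\delta^{-C}F^p\ln^2(nF)$$

*queries of sparse ActBoost, the labeling with the largest remaining volume is correct on the whole pool with probability at least $1-\delta$. Here $C$ depends only on $p$.*

No margin, connectedness, coherence or regularity is assumed, and the bound does not depend on $N$. On success, training on the inferred labels is the same as training on the fully labeled pool.

### 3.4 Deep ReLU Networks

In a deep network the tests are no longer affine in the parameters. A one-round version of the argument still applies.

**Theorem 5.** *Fix a fully connected ReLU architecture with $D$ parameters, including a bias at every hidden unit and at the output. Fix a unit cube $\Omega\subset\mathbb R^D$ and $\delta>0$. There is a constant $C$ such that, for every pool of $n\ge2$ points in $[-1,1]^d$, some strategy with $C(\ln n)^{D+1}$ queries recovers the sign of the output on the whole pool, for all but a $\delta$ fraction of $\Omega$.*

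## 4 Limitations

Our results concern noiseless labels and ensembles of fixed size. The constants are large, and we report no experiments. Theorem 1(b) rules out a bound polynomial in both $D$ and $1/\delta$, but we locate the best exponent of $1/\delta$ only between $(D-1)/2$ and $2(D+1)^2$. We do not know whether ActBoost itself attains $O(\log n)$, or whether that bound is possible for deep ReLU networks.

## Supplementary Section: Proofs

We use two classical facts. A body $K\subset\mathbb R^D$ with centroid at the origin satisfies $-K\subset DK$ [Schneider, 2014]. Also, $N$ affine functions on $\mathbb R^D$ have at most $(N+1)^D$ sign vectors in $\{\pm1\}^N$.

### Proof of Theorem 1

In (a) and (b), averaging lets us assume that the learner is deterministic.

**(a)** The pool $\{j/(n+1):1\le j\le n\}$ has $n+1$ equally likely labelings. A learner with $m$ queries has at most $2^m$ possible outputs.

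**(b)** Center $\Omega$ at the origin. Pool points are vectors $a=(a_1,\dots,a_p)$ of Euclidean norm $1/4$, with tests $(w_i-a_i)\cdot a_i$. For small $\gamma$, the shell

$$S=\{w:1/16<|w|^2<1/16+\gamma\}$$

has volume at least $c_1\gamma$.

If $w\in S$ has no zero block, all tests of $a=w/(4|w|)$ are strictly positive at $w$. The same holds for nearby $a$. Hence a long enough prefix of a dense sequence on the sphere is a pool in which at least half of $S$ has a positive point.

If $a$ is positive at $w\in S$, then

$$|w-a|^2=|w|^2-|a|^2-2(w-a)\cdot a<\gamma .$$

So each point is positive on a part of $S$ of volume at most $C\gamma^{(D+1)/2}$.

Follow the learner along negative answers. Record its at most $m$ queries, and one positive point of its output if there is one. A correctly learned target that has a positive point must be positive at a recorded point. The failure probability is therefore at least $c_1\gamma/2-(m+1)C\gamma^{(D+1)/2}$. Taking $\gamma=4\delta/c_1$ gives the claim.

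**(c)** Build a tree of closed intervals in which each interval at depth $j-1$ contains $b_j=2^j(m_j+1)$ disjoint children. Represent $[\alpha,\beta]$ by the point $(\beta,1-\alpha)$. The conjunction $x^{(1)}\ge z$, $x^{(2)}\ge1-z$ is positive exactly on the intervals containing $z$.

Give each point at depth $j$ mass $2^{-j}/(b_1\cdots b_j)$. Choose increasing $m_j$ so large that this mass is at least $m_j^{-2}$. Let $z$ be the limit of a uniformly random branch.

Even if the branch is known to depth $j-1$, a query tests at most one of the $b_j$ children. With budget $m_j$, the learner therefore labels depth $j$ correctly with probability at most $(m_j+1)/b_j=2^{-j}$. The Borel–Cantelli lemma and Fubini's theorem give the required target. ∎

### Proof of Lemma 1

**Threshold ensembles.** Suppose test $i$ is relevant at $w$. Let $b_j$, for $j\ne i$, be the common signs of two plausible vectors that witness this.

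Put $v_i=0$. For $j\ne i$, choose $v_j$ to be $\pm2$ times a coordinate vector so that $b_j\ell_{j,x}$ increases at rate 2. The normalization makes this possible, and only finitely many vectors $v$ arise.

At $w+sv$ with $s\ge\rho$, test $i$ is unchanged and $b_j\ell_{j,x}>\rho$ for all $j\ne i$. The two witnesses are then the only plausible vectors, so test $i$ is decisive.

**ReLU ensembles.** Arrange the tests in rows $S$ and columns $T$. Suppose $\ell_{S,T}$ is relevant. In the witnesses, the rest of row $S$ is positive and every other row has a negative entry. Thus:

- $|\ell_{S,T}|<\rho$;
- $\ell_{S,T'}>-\rho$ for every $T'$;
- for each $S'\ne S$, some $T'$ has $\ell_{S',T'}<\rho$.

For this last $T'$,

$$\ell_{S',T}=\ell_{S',T'}+\ell_{S,T}-\ell_{S,T'}<3\rho .$$

Let $v$ raise the biases of the units in $S\cup T$ at rate 4, lower the biases of the other units at rate 4, and adjust $w_0$ to keep $\ell_{S,T}$ constant. Every other test in row $S$ increases at rate at least 4. Every other test in column $T$ decreases at rate at least 4.

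For $s\ge\rho$, every plausible vector at $w+sv$ is therefore positive on the rest of row $S$ and negative on the rest of column $T$. On such vectors $g_x(b)=b_{S,T}$. Both values of $b_{S,T}$ remain plausible, so $\ell_{S,T}$ is decisive. ∎

### Proof of Lemma 2

Put the centroid at the origin. Then $K-K\subset(D+1)K$ and $(1-t)K+tK=K$, which gives (2). The set on the left of (2) is symmetric about $z$ and has volume at least $2\eta(t)\operatorname{Vol}(K)$. A halfspace containing $z$ contains at least half of that set. Finally, $(1-t)^D\ge1-Dt$. ∎

### Proof of Lemma 3

The statement about $P^{[t]}$ follows from Lemma 2 and the stopping rule.

Let $\eta_0=\eta(1/(4D))$. Call a step *slow* if the smaller side of its hyperplane holds less than an $\eta_0$ fraction of the current body $K$. At a slow step, no hyperplane meets $K^{[1/(4D)]}$, which holds at least $3/4$ of $K$.

If $w$ lies in this core, the core is never cut. Each step multiplies the volume by at most $1-\eta(t)$, so fewer than $1/\eta(t)$ steps remain.

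Start an *episode* at each slow step that is not inside an earlier episode, and let it last $\lceil1/\eta(t)\rceil$ steps. Given the history, $w$ is uniform on the current body. So each episode is the last with conditional probability at least $3/4$. Except with probability $t^2\le t/2$, there are at most $\lceil\log_2(1/t)\rceil$ episodes.

Every step outside the episodes multiplies the volume by at most $1-\eta_0$. The current body always contains the cell of $w$ in the arrangement of all $N$ hyperplanes. Except with probability $t/2$, that cell holds at least a fraction $t/(2(N+1)^D)$ of the initial body. There are then at most $\eta_0^{-1}\ln(2(N+1)^D/t)$ such steps. Adding the two counts proves the lemma. ∎

### Proof of Lemma 4

Put

$$\lambda=\frac1{2(D+1)},\qquad \varepsilon=\frac{t}{D+1+t},\qquad \gamma=\frac{(\varepsilon\lambda)^D}{2}.$$

**The potential.** For $v\in\mathcal V$ and $a\in\mathbb R^D$, let $A_v(a)$ be the set of tests $\ell$ of points of $Y$ that satisfy $\nabla\ell\cdot v=0$ and are $\rho$-decisive at $a+sv$ for all $s\ge0$. Then $A_v(a)\subset A_v(a+\rho v)$. By the isolation condition, every test relevant at $a$ belongs to $A_v(a+\rho v)$ for some $v$.

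Define the convex sets

$$E_v(a)=\{u\in[-1,1]^D:\ \operatorname{sgn}\ell(a+u)=\operatorname{sgn}\ell(a)\text{ for all }\ell\in A_v(a)\},$$

$$M_v(a)=\{u\in E_v(a):\ -\lambda u\in E_v(a)\}.$$

Both contain the origin. The tests involved are constant along $v$, so $M_v(a+\rho v)\subset M_v(a)$. Hence the potential

$$\Psi_v(a)=\min\Big\{\ln\frac{2^D}{\operatorname{Vol}(M_v(a))},\ \Lambda+D+1\Big\}$$

satisfies $0\le\Psi_v(a)\le\Psi_v(a+\rho v)$. Changing variables gives

$$\int_\Omega\big(\Psi_v(a+\rho v)-\Psi_v(a)\big)\,da\le(\Lambda+D+1)\operatorname{Vol}\big((\Omega+\rho v)\setminus\Omega\big)\le C\rho\Lambda .$$

Let $B$ be the set of $a\in\Omega$ at which this integrand is at least $\gamma$ for some $v$. Markov's inequality gives $\operatorname{Vol}(B)\le C\rho\Lambda t^{-D}$.

**A cut of the core raises the potential.** Take $P$ and $a$ as in the statement. Suppose a test $\ell$ that is relevant at $a$ has different signs at $a$ and at some $z\in P^{[t]}$. Choose $v$ with $\ell\in A_v(a+\rho v)$, and write $M=M_v(a)$.

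The tests in $A_v(a)$ are fixed on $P$, so $P-a\subset E_v(a)$. Since $a\in P^{[1/2]}$, (2) gives $-\lambda(P-a)\subset P-a$. Thus $P-a\subset M$. In particular, $\Psi_v(a)\le\Lambda+D$.

By (2), the point $y=z+\frac t{D+1}(z-a)$ lies in $P$. Hence

$$z-a=(1-\varepsilon)(y-a)\in(1-\varepsilon)M .$$

If $u\in M$, then $-\lambda u$ and $\lambda^2u$ both lie in $E_v(a)$, so $-\lambda u\in M$. The symmetric set $\Sigma=M\cap(-M)$ therefore contains $\lambda M$. By convexity, $(z-a)+\varepsilon\Sigma\subset M$.

This last set is symmetric about $z-a$ and has volume at least $2\gamma\operatorname{Vol}(M)$. At least half of it lies in the halfspace $\{u:\operatorname{sgn}\ell(a+u)\ne\operatorname{sgn}\ell(a)\}$. That halfspace is disjoint from $M_v(a+\rho v)$. Consequently

$$\operatorname{Vol}(M_v(a+\rho v))\le(1-\gamma)\operatorname{Vol}(M).$$

The potential at $a$ is at least 1 below its cap, so it increases by at least $\gamma$. This contradicts $a\notin B$. ∎

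### Proof of Lemma 5

Let $K$ be the starting body, drop the index $k$, and choose $a\in P_1^{[1/2]}\setminus B$.

**Step 1: Tests live on $K$ are $(\rho/2)$-relevant at $a$.** The function $g_x^K$ depends only on the live tests. Its dependence on a live test $i$ is therefore witnessed by two vectors in which every test that is not live has its true sign at $a$. By thinness, both vectors are $(\rho/2)$-plausible at $a$.

**Step 2: Tests of $Y$ that are $\rho$-decisive at $a$ are fixed on $P_1$.** Let test $i$ of $x\in Y$ be decisive at $a$ and not fixed on $K$. On plausible vectors, $g_x(b)=sb_i$ for a fixed sign $s$.

Take any $b$ that agrees with the signs fixed on $K$. Reset each coordinate other than $i$ that is not live to its true sign at $a$. This does not change $g_x(b)$, and by thinness the resulting vector is plausible. Hence $g_x^K(b)=sb_i$.

So $x$ is a probe on $K$ whose live test is $i$. By Lemma 3, that test is fixed on $P_1$.

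**Step 3: Labels are constant.** By Step 2 and Lemma 4, every test of $Y$ that is $\rho$-relevant at $a$ is fixed on $P_2$. By Step 1, this includes every test of $Y$ that is live on $K$. So the labels of $Y$ are constant on $P_2$, which contains $P_3$.

**Step 4: The output is thin.** Let test $i$ of any point $x\in\mathcal X$ be live on $P_3$. It is also live on $K$, so it is $(\rho/2)$-relevant at $a$.

Let $x'\in Y$ be the net point of $x$. Since $\kappa\le\rho/2$, test $i$ of $x'$ is $\rho$-relevant at $a$. It is therefore fixed on $P_2$, with some sign $s$. It follows that $s\ell_{i,x}>-\kappa$ on $P_2$.

The test $\ell_{i,x}$ is not fixed on $P_3$, so it vanishes at some $z\in P_3$. For any $y\in P_2$, both points $z\pm\frac t{D+1}(y-z)$ lie in $P_2$ by (2). Evaluating $s\ell_{i,x}$ at these two points gives

$$|\ell_{i,x}(y)|<\frac{(D+1)\kappa}{t}=\frac{\rho_{k+1}}2 .$$

So $P_3$ is $\rho_{k+1}$-thin. ∎

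### Proof of Theorem 2

We may assume $\delta\le\delta_0$. We ignore the null set of targets that lie on the hyperplane of some nonconstant test.

There are at most $C\rho_0^{-D}$ starting cubes. Each is $\rho_0$-thin, because a live test vanishes somewhere in it. Round $k$ uses at most $Cr_k$ queries per cube. The $r_k$ grow geometrically, so rounds $0,\dots,k$ together also use at most $Cr_k$ queries per cube.

Over all cubes and all answer sequences, round $k$ therefore produces at most $e^{Cr_k}$ bodies. Choose $\Lambda_k=C'r_k$ so that this number times $e^{-\Lambda_k}$ is at most $t_k$. Let $B_k$ be the set of Lemma 4 for $Y_k,\rho_k,t_k,\Lambda_k$. By (1), if $\delta_0$ is small enough,

$$2^D\operatorname{Vol}(B_k)\le C\rho_kr_kt_k^{-D}=Ct_k^2\le t_k . \tag{3}$$

Let $\mathcal K_0$ be the family of starting cubes. Given $\mathcal K_k$, run round $k$ on each member along every answer sequence. Let $\mathcal K_{k+1}$ consist of the outputs for which the hypotheses of Lemma 5 hold.

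By induction, $\mathcal K_k$ consists of disjoint $\rho_k$-thin bodies. If the target lies in one of them, the actual run from its starting cube reaches that body, because probes report the correct sides.

We now bound the volume lost between $\mathcal K_k$ and $\mathcal K_{k+1}$.

- Searches that are cut off lose at most $t_k$, by Lemma 3.
- The three shrinkings lose at most $3Dt_k$, by Lemma 2.
- Bodies $P_1$ of volume below $e^{-\Lambda_k}$ lose at most $t_k$, by the choice of $\Lambda_k$.
- Bodies with $P_1^{[1/2]}\subset B_k$ lose at most $t_k$, by disjointness and (3).

The total over all rounds is at most $\sum_k6Dt_k=\delta$. Let $G$ be the set of targets that are never lost.

For $w\in G$ and every $k$, some run ends round $k$ with a body that contains $w$ and on which the labels of $Y_k$ are constant. Its centroid labels the first $\lceil e^{r_k}\rceil$ points correctly. So does the survivor of elimination.

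The first $k$ with $r_k\ge\ln n$ satisfies $r_k\le r_0+2^{D+1}\ln n$. Completing that round from every cube, and then eliminating, costs at most

$$C\delta^{-D(2D+3)}\big(\delta^{-(D+1)}+\ln n\big)\le C\delta^{-2(D+1)^2}\ln n$$

queries. A larger budget can only increase $k^*$. ∎

### Proof of Theorem 3

Consider all pairs consisting of an ensemble and a value $\delta=2^{-j}$. Give these pairs distinct positive integer indices $s$, each at least the $p$ and $D$ of its ensemble.

With budget $m$, run Probe-and-Shrink for each index $s\le m/2$ with budget $\lfloor m/(4s^2)\rfloor$. Then apply elimination to the outputs. This uses at most $m$ queries. Breaking ties by smallest index makes the learner measurable.

Fix an ensemble and a pool. Almost every $w$ lies in the set $G$ of Theorem 2 for some $\delta=2^{-j}$. For such $w$ there is an integer $q\ge1$ such that, for all large $m$, the output is correct on the first $\lceil e^{m/q}\rceil$ points. By Fubini's theorem, for almost every $w$ this holds for almost every pool.

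We use the following bound of [Blumer et al., 1989]. Suppose a class induces at most $\Pi$ labelings on any $2n$ points, and $n\ge8/\epsilon$. Then the probability that some member with error above $\epsilon$ agrees with the target on $n$ i.i.d. points is at most $2\Pi\,2^{-\epsilon n/2}$.

At budget $m$, the output lies in a fixed class with $\Pi\le m(2mn+1)^m$. Take $n=\lceil e^{m/q}\rceil$ and $\epsilon=n^{-1/2}$. For each $q$, the resulting probabilities are summable over $m$. Apply the Borel–Cantelli lemma for every $q$. Almost surely, for some $q$, we obtain $\operatorname{err}_m\le e^{-m/(2q)}$ for all large $m$. ∎

### Proof of Theorem 4

**A good strategy exists.** Group the stumps by feature and polarity into at most $2F$ chains. Within a chain, the positive sets are nested. A uniform member of a chain can therefore be written as $\operatorname{sgn}(\varphi(x)-u)$. Here $u$ is uniform on $(0,1)$, and $\varphi(x)$ is the fraction of the chain that is positive at $x$.

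First draw the $p$ stumps independently. Given their chains, the target belongs to one of $2^{2^p}$ threshold ensembles with $d=1$, one for each combining rule. Its parameter is uniform on $(0,1)^p$.

Apply Theorem 2 to every choice of chains and rule, with failure volume $\delta/(3e^p2^{2^p})$, and then eliminate. A union bound over the rules gives failure probability at most $\delta/(3e^p)$, whatever the voting weights.

The stumps are distinct with probability at least $p!/p^p\ge e^{-p}$. Conditioned on this event, they form a uniform $p$-subset. So under the sparse prior, some deterministic strategy $\mathcal A$ fails with probability at most $\delta/3$ and uses at most

$$m=CF^p\delta^{-2(p+1)^2}\ln n$$

queries.

**ActBoost does nearly as well.** There are at most $L=2^{2^p}(2F(n+1))^p$ labelings. Put $\beta=\delta/(3m)$ and $T=\lceil\beta^{-1}\ln(3L/\delta)\rceil$. Call a version space *stalled* if the minority label of every point has conditional probability below $\beta$.

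If ActBoost makes $T$ queries without reaching a stalled version space, the remaining probability mass is at most $(1-\beta)^T\le\delta/(3L)$. The true labeling then has mass at most $\delta/(3L)$. This happens with probability at most $\delta/3$.

Otherwise, take the first stalled version space and simulate $\mathcal A$ with the majority answers. With conditional probability at least $1-m\beta=1-\delta/3$, all these answers are true, so the simulation returns the true output of $\mathcal A$.

Thus some function of the first $T$ answers gives the true labeling with probability at least $1-\delta$. The labeling of largest posterior probability does at least as well. ∎

### Proof of Theorem 5

Constants here may depend on the architecture, $\Omega$ and $\delta$. We discard a bounded number of sets of targets. Each is called *small* if its volume can be made any desired constant. Write $\tilde x=(x,1)$.

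**Patterns.** A pattern $\sigma$ assigns a sign to each hidden unit. It defines a linear network in which positive units pass their input and negative units output zero. Let $z^\sigma_\alpha(w,x)$ be the pre-activations of this network, and let $\theta_\sigma(w)\cdot\tilde x$ be its output. All of these are affine in $x$. Define

$$A_\sigma(w,s)=\{x\in\mathcal X:\ \sigma_\alpha z^\sigma_\alpha(w,x)\ge s\text{ for all }\alpha\}.$$

On $A_\sigma(w,0)$, the true output is $\theta_\sigma(w)\cdot\tilde x$. Every input satisfies these inequalities with $s=0$ for its true pattern.

If $\sigma$ switches off a whole layer, its output does not depend on $x$, and we guess its sign. For any other pattern, take a positive first-layer unit with incoming parameters $u\in\mathbb R^{d+1}$. Then $\theta_\sigma$ equals $\lambda_\sigma u$ plus terms free of $u$, where $\lambda_\sigma$ is a nonzero polynomial in the later weights. Discard the small set on which some $|\lambda_\sigma|$ is below a small constant.

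**Guesses.** Let $\rho=c/\ln n$, with $c$ chosen last. Cut $\Omega$ into cubes of side proportional to $\rho$, on which every $z_\alpha^\sigma(\cdot,x)$ with $x\in[-1,1]^d$, and every coordinate of $\theta_\sigma$, varies by less than $\rho$.

Guess the cube $Q$ containing $w$, and let $w_Q$ be its center. For each $\sigma$, also guess the cube $U$ of the $\rho$-grid in $\mathbb R^{d+1}$ that contains $\theta_\sigma(w)$. Given $Q$, there are at most $2^{d+1}$ choices of $U$. In total there are at most $C\rho^{-D}$ guesses.

Integrating over $u$ shows that, among the targets not discarded, every measurable $E\subset\mathbb R^{d+1}$ satisfies

$$\operatorname{Vol}\{w\in Q:\theta_\sigma(w)\in E\}\le C\operatorname{Vol}(Q)\operatorname{Vol}(E)/\rho^{d+1}. \tag{4}$$

Put $I_\sigma=A_\sigma(w_Q,\rho)$ and $O_\sigma=A_\sigma(w_Q,-\rho)$. For $w\in Q$,

$$A_\sigma(w,2\rho)\subset I_\sigma\subset A_\sigma(w,0)\subset O_\sigma\subset A_\sigma(w,-2\rho). \tag{5}$$

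**Signs on $I_\sigma$.** The label of each $x\in I_\sigma$ is $\operatorname{sgn}(\theta_\sigma(w)\cdot\tilde x)$. Run BISECT in $U$ on these points, in dimension $d+1$, with a small constant $t$ and the cutoff of Lemma 3. By Lemmas 2 and 3 and (4), outside a small set the search stops with $\theta_\sigma(w)$ in the core of the final body. We then know all the signs on $I_\sigma$, after $O(\ln n)$ queries.

**Signs on $O_\sigma$.** For $A\subset\mathcal X$, let $V(w,A)$ be the fraction of the grid cube of $\theta_\sigma(w)$ that has the same signs on $A$ as $\theta_\sigma(w)$. There are at most $(n+1)^{d+1}$ sign vectors. So by (4), for $\Lambda=C\ln n$ we have $V(w,O_\sigma)>e^{-\Lambda}$ outside a small set. Define

$$\Psi(w,s)=\min\{-\ln V(w,A_\sigma(w,s)),\ \Lambda\}.$$

Let $\Phi_s$ shift the biases, layer by layer, so that every $\sigma_\alpha z_\alpha^\sigma$ increases by $s$ and $\theta_\sigma$ is unchanged. The shifts are $s$ times polynomials in the weights, and the weights do not move. Hence $\Phi_s$ preserves volume and moves points of $\Omega$ by $O(|s|)$.

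Since $\Psi(w,-2\rho)=\Psi(\Phi_{4\rho}w,2\rho)$,

$$\int_\Omega\big(\Psi(w,-2\rho)-\Psi(w,2\rho)\big)\,dw\le\Lambda\operatorname{Vol}(\Phi_{4\rho}\Omega\setminus\Omega)\le C\rho\Lambda .$$

The integrand is nonnegative. For small $c$ it is below $\ln2$ outside a small set. By (5), we then have $V(w,O_\sigma)>V(w,I_\sigma)/2$. So among the sign vectors on $O_\sigma$ that extend the known signs on $I_\sigma$, the true one has the largest volume in $U$. We select it.

**Labels.** Put two pool points in the same group if they agree on:

- the truth of every inequality $\sigma_\alpha z_\alpha^\sigma(w_Q,x)\ge-\rho$;
- the sign of $\theta_\sigma(w)\cdot\tilde x$ for every $\sigma$ with $x\in O_\sigma$.

The groups are known, and their number is bounded. Take $x,x'$ in one group. Every input on the segment between them satisfies the same inequalities. Its true pattern is therefore some $\sigma$ with $x,x'\in O_\sigma$. For each such $\sigma$, the linear output has constant sign along the segment.

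The segment is thus covered by two disjoint closed sets. On one, the network equals one of these linear outputs with sign $+1$. On the other, it equals one with sign $-1$. By connectedness one of the sets is empty, so $x$ and $x'$ have the same label. One query per group now labels the pool.

Each guess costs $O(\ln n)$ queries and yields a candidate labeling. Outside sets of total volume at most $\delta$, the correct guess yields the true labeling, and elimination finds it. The total number of queries is $O((\ln n)^{D+1})$. ∎
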